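# Counting the Modes of Masked Prediction: A Dimension-Free Characterization of Joint-Distribution Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked predictor can be nearly optimal and still misjudge how often each regime of the data occurs. What else can it miss, and how much data repairs the error? We answer these questions for every distribution on a finite product space, every mask schedule, and every predictor, including predictors whose conditionals come from no joint distribution. The answer is given by the *trimmed mode count* $k$: the least number of eigenvalues at most $\lambda$ that the block dynamics can have after an $\eta$ fraction of the probability mass is discarded. From a predictor with excess risk $\varepsilon$ and $n$ unmasked samples, the joint distribution can be recovered to total-variation error $O\big(\eta+\sqrt{\varepsilon/\lambda}+\sqrt{(k-1)/n}\big)$, with a universal constant. Conversely, at every distribution with $k\ge2$, reaching error $c\eta$ requires $\Omega(k)$ samples once excess risk $O(\lambda\log k)$ is allowed. The hard alternatives are always reweightings of modes that the visible context nearly determines. Finally, whenever any method recovers the joint distribution from polynomially many samples and inverse-polynomial excess risk, Gibbs sampling started at the data does so in polynomially many steps.

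## 1 Introduction

Masked prediction trains a model to complete a sequence from a random part of it. The loss scores only conditional distributions, whereas generation requires the joint distribution. Cai and Shi (2026) asked when a small excess risk guarantees recovery of the joint. They showed that it need not: if the visible context identifies which of two modes is active, the loss barely reacts to the weights of the modes. They called this *mode blindness*. Unless the schedule masks everything with positive probability, their new recovery bounds cover only this one direction of error, and they left arbitrary directions open.

Their example suggests what a general answer might be. Suppose a corpus consists of $k$ separate topics, and the predictor determines the distribution within each topic. Then only $k-1$ weights are missing, and about $k$ unmasked samples supply them. A general distribution, however, comes with no list of topics. Its regimes may overlap or vary continuously, and exponentially many of them may be too rare to matter. The predictor may contradict itself, and it may describe regimes that the data never visit.

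We show that the simple picture holds in general once modes are counted correctly. We count the slow eigenvalues of the dynamics that repeatedly masks and completes a sequence, after deleting a small amount of probability mass in the most favorable way. Our contributions are:

(i) We prove that a predictor and a number of samples linear in the trimmed mode count determine the joint distribution. The bound does not depend on the sequence length or the alphabet (Theorem 5.1).

(ii) We prove that slow eigenvalues which survive trimming always come from modes with small residual uncertainty (Theorem 4.1). This gives a sample lower bound, linear in the same count, at every distribution (Theorem 5.2).

(iii) We give a necessary and sufficient condition for recovery with polynomial resources, and show that data-initialized Gibbs sampling succeeds whenever it holds (Theorem 5.3 and Corollary 5.2).

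(iv) We transfer the characterization to the per-token losses of masked diffusion with a lower limit on visibility (Corollary 5.3).

## 2 Related Work

**Recovery from conditionals.** Koehler, Heckett and Risteski (2023) and Li et al. (2024) convert conditional losses into joint error through functional inequalities for the fitted model. Cai and Shi (2026) show that the constants in these inequalities are exponentially large for separated modes. Sheriff (2026) analyzes masked diffusion under a conditional mixing assumption, and *Joint Coding from Masked Predictions* (2027) relates minimax redundancy to the visible lengths that are tested. We make no mixing assumption. We also allow incompatible conditionals, which trained masked models are known to have (Young, Chen and You, 2022).

**Initialization at the data.** The closest positive result is due to Koehler, Lee and Vuong (2025), building on Koehler and Vuong (2024). They show that $\widetilde O(k/\delta^2)$ initial samples give error $\delta$ when the dynamics has a spectral gap after its $k$-th eigenvalue. Gay et al. (2025) treat mixtures of components satisfying approximate tensorization. These are sufficient conditions, and the prediction error they tolerate depends on the running time of the chain. A rare component can also create exponentially many slow eigenvalues without affecting recovery. Trimming removes this effect and makes the eigenvalue condition necessary as well as sufficient. Weak Poincaré inequalities serve a similar purpose when $k=1$ (Röckner and Wang, 2001; Huang et al., 2025).

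**Techniques.** Lemma A.5 adapts the Gaussian rounding used for higher-order Cheeger inequalities (Louis et al., 2012; Lee, Oveis Gharan and Trevisan, 2014). Lemma A.4 is a spectral counterpart of expander trimming (Saranurak and Wang, 2019), proved by a duality argument in the spirit of reweighted eigenvalues (Kwok, Lau and Tung, 2022). We also use comparison sets as in Yatracos (1985), dyadic slicing as in Bakry et al. (1995), and the entropy telescoping behind locally stationary distributions (Liu et al., 2024).

## 3 Problem Setup

Auxiliary lemmas appear in Appendix A and proofs of the main statements in Appendix B. Logarithms are natural. The letters $C,c$ denote positive universal constants whose values may change between occurrences.

**Data and contexts.** Let $\mathcal X=\mathcal A^N$ with $\mathcal A$ finite, and let $X\sim p$. A mask $K\subseteq[N]$ is drawn from an arbitrary schedule $\mu$, independently of everything else. The context is $Y=(K,X_{K^c})$. We write $W(y\mid x)$ for the probability that $x$ produces $y$.

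**Definition 3.1 (Predictor and excess risk).** A *predictor* $g$ assigns to each context $y$ a distribution $g(\cdot\mid y)$ on its completions. Its excess risk under $p$ is
$$
\mathfrak D(p\|g)=\mathbb E_p\log\frac{p(X\mid Y)}{g(X\mid Y)} .
$$

When $g$ consists of the conditionals of a joint distribution $q$, we write $\mathfrak D(p\|q)$. This is the masked log discrepancy of Cai and Shi. It is convex in its first argument, because conditional entropy is concave.

**Recovery.** An *estimator* receives a predictor and $n\ge1$ fresh independent unmasked samples, and returns a distribution on $\mathcal X$. For lower bounds we use an easier problem, in which the truth is already known up to a bounded factor.

**Definition 3.2 (Recovery modulus).** Let $\mathcal N(p)$ be the set of distributions $r$ with $p/2\le r\le 3p/2$. Define
$$
\mathfrak R_n(p,\varepsilon)=\inf_{\hat r}\ \sup\Big\{\mathbb E_{X_1,\dots,X_n\sim r}\,D_{\rm TV}(\hat r,r):\ r\in\mathcal N(p),\ \mathfrak D(r\|p)\le\varepsilon\Big\}.
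$$

Here the estimator knows $p$, and the predictor consists of the conditionals of $p$. The identifiability modulus of Cai and Shi measures the error of the fitted model itself. The recovery modulus measures the error that no post-processing can remove.

## 4 From Block Dynamics to Modes

### 4.1 The Trimmed Mode Count

Let $s$ be a nonzero measure on $\mathcal X$, with mass $|s|$ and norm $\|f\|_s^2=\sum_x s(x)f(x)^2$. Its block dynamics masks and then completes:
$$
P_s(x,x')=\sum_yW(y\mid x)\,s(x'\mid y).
$$
This kernel is reversible with respect to $s$. Its Dirichlet form is
$$
\mathcal E_s(f)=\frac12\sum_{x,x'}s(x)P_s(x,x')\big(f(x)-f(x')\big)^2
=\min_{G}\sum_{x,y}s(x)W(y\mid x)\big(f(x)-G(y)\big)^2 .
\tag{1}
$$
The second expression shows that $\mathcal E_s(f)$ is nondecreasing and concave in $s$. For vector-valued $f$ we sum over coordinates. For $\lambda>0$, let $k_\lambda(s)\ge1$ be the number of eigenvalues of $I-P_s$ on $L^2(s)$ that are at most $\lambda$, counted with multiplicity.

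**Definition 4.1 (Trimmed mode count).** A *trimming* of $p$ is a nonzero measure $s\le p$. For $\eta\in(0,1)$, define
$$
k_{\lambda,\eta}(p)=\min\{k_\lambda(s):\ s\le p,\ |s|\ge1-\eta\}.
$$
The best tradeoff between deleted mass and remaining modes at sample size $n$ is
$$
\Psi_n(p,\lambda)=\inf_{0\ne s\le p}\left\{1-|s|+\sqrt{\frac{k_\lambda(s)-1}{n}}\right\}.
$$

Taking $s$ supported on one point shows that $\Psi_n\le1$.

**Remark 4.1 (Familiar cases).** If $f$ is the indicator of a mode, then $\mathcal E_p(f)$ is the schedule-averaged residual mode uncertainty of Cai and Shi. Next, suppose that $p=s+s'$, where $s'$ is an arbitrary measure of mass $\eta$ and $s$ is a sum of $k$ components, each with spectral gap above $\lambda$. By (1), $\mathcal E_s(f)>\lambda\|f\|_s^2$ for every nonzero $f\in L^2(s)$ that has mean zero under all components. Hence $k_{\lambda,\eta}(p)\le k$.

### 4.2 Slow Directions Come from Modes

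The next theorem goes in the opposite direction: it constructs modes from the count.

**Theorem 4.1 (Existence of modes).** *Suppose $k_{\lambda,\eta}(p)\ge k\ge2$. Then there are finitely many functions $\varphi_j\ge0$ with $\sum_j\varphi_j^2\le1$ such that, with $M=\sum_j\|\varphi_j\|_p^2$,*
$$
p(\operatorname{supp}\varphi_j)\le\min\Big\{\frac12,\frac{68}{k}\Big\}\ \text{ for all }j,
\qquad M\ge\frac\eta2,
\qquad \sum_j\mathcal E_p(\varphi_j)\le CM\lambda\log k .
$$

**Remark 4.2 (Interpretation).** Read $\varphi_j(x)^2$ as the probability that $x$ belongs to mode $j$. Each mode is small, and together the modes carry mass at least $\eta/2$. The last inequality says that the context nearly determines the membership probabilities. Allowing fractional membership avoids the square root in Cheeger's inequality.

## 5 Recovery and Its Limits

### 5.1 Dimension-Free Recovery

**Theorem 5.1 (Recovery from any predictor).** *For every schedule, every predictor $g$, and all $n\ge1$, $\varepsilon\ge0$, $\lambda>0$, there is an estimator $\hat p$ such that, for every distribution $p$ with $\mathfrak D(p\|g)\le\varepsilon$,*
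$$
\mathbb E\,D_{\rm TV}(\hat p,p)\le C\left(\Psi_n(p,\lambda)+\sqrt{\varepsilon/\lambda}\right).
$$
*In particular, for every $\eta\in(0,1)$ the error is at most*
$$
C\left(\eta+\sqrt{\varepsilon/\lambda}+\sqrt{\frac{k_{\lambda,\eta}(p)-1}{n}}\right).
$$

The estimator is not told the modes, their number, or the trimming. Only the modes of the true distribution enter the bound, so the predictor may have any number of spurious ones. When $k_{\lambda,\eta}(p)=1$, a single sample suffices.

### 5.2 Necessity at Every Distribution

**Theorem 5.2 (Local lower bound).** *Suppose $k_{\lambda,\eta}(p)\ge k\ge2$. For every $n\ge1$ and every $0<\tau\le\min\{1/2,\sqrt{k/(272n)}\}$,*
$$
\mathfrak R_n\big(p,\ C\tau^2\lambda\log k\big)\ge c\,\eta\,\tau .
$$

With $n\le k/68$ samples and excess risk $C\lambda\log k$, no method has error below $c\eta$. For larger $n$, the error is at least $c\eta\sqrt{k/n}$. The alternatives in the proof only reweight the modes of Theorem 4.1.

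**Corollary 5.1 (Two-sided characterization).** *For every $p,\mu,n,\lambda$, with $\psi=\Psi_n(p,\lambda)$,*
$$
\mathfrak R_n(p,\lambda\psi^2)\le C\psi,
\qquad
\mathfrak R_n\big(p,\ C\lambda\psi^2\log(n+1)\big)\ge c\psi^2 .
$$

Thus the recovery error tends to zero exactly when $\Psi_n$ does, up to a factor $\log(n+1)$ in the excess risk. In this sense, mode blindness is the only obstruction to recovery.

### 5.3 Recovery by Gibbs Sampling

The estimator of Theorem 5.1 is obtained from a minimax argument. The following sampler, of the type studied by Koehler, Lee and Vuong, is explicit.

1. Choose one of the $n$ samples uniformly at random.
2. Choose $t$ uniformly from $\{T,\dots,2T-1\}$.
3. Repeat $t$ times: mask according to $\mu$ and complete according to $g$.

Let $\hat q_T$ be its output distribution given the samples. Let $\theta=\min_i\mu(i\in K)$. Let $B(p)=H(X)-\sum_iH(X_i\mid X_{-i})$ be the dual total correlation (Han, 1978), which is at most $N\log|\mathcal A|$.

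**Theorem 5.3 (Data-initialized Gibbs sampling).** *If $\mathfrak D(p\|g)\le\varepsilon$, then for all $T\ge1$ and $\lambda>0$,*
$$
\mathbb E\,D_{\rm TV}(\hat q_T,p)\le C\,\Psi_n(p,\lambda)
+C\sqrt{\frac{B(p)+e^{-\theta T}N\log|\mathcal A|}{\lambda T}}+\sqrt{T\varepsilon}.
$$

**Corollary 5.2 (Polynomial recovery).** *Let $(p_N,\mu_N)$ be any sequence with $\log|\mathcal A_N|$ polynomially bounded in $N$. The following are equivalent.*

*(a) For every $\delta>0$, there is a polynomial $Q$ with $\mathfrak R_{Q(N)}(p_N,1/Q(N))\le\delta$.*

*(b) For every $\eta\in(0,1)$, there is a polynomial $Q$ with $k_{1/Q(N),\eta}(p_N)\le Q(N)$.*

*(c) For every $\delta>0$, there are polynomially bounded $n$, $T$ and $1/\varepsilon$ for which the Gibbs sampler has expected error at most $\delta$, for every $r\in\mathcal N(p_N)$ and every predictor with $\mathfrak D(r\|g)\le\varepsilon$.*

### 5.4 Per-Token Losses

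A per-token predictor supplies distributions $g_i(\cdot\mid x_V)$ for $i\notin V$. Its excess risk at visibility $j$ is
$$
\ell_j=\mathbb E\,D_{\rm KL}\big(p_i(\cdot\mid X_V)\,\|\,g_i(\cdot\mid X_V)\big),
$$
where $V$ is uniform of size $j$ and $i$ is uniform outside $V$.

**Corollary 5.3 (Per-token recovery).** *Fix $0\le m<N$.*

*(i) Let $\mu$ leave a uniform set of $m$ coordinates visible. Theorems 5.1–5.3 and their corollaries hold for per-token predictors, with excess risk $\sum_{j=m}^{N-1}\ell_j$.*

*(ii) If only $\ell_m\le\varepsilon$ is known, Theorem 5.1 holds for the distribution of $(U,X_U)$, where $U$ is uniform of size $m+1$. Here $\Psi_n$ is computed for the channel that deletes a uniform element of $U$.*

## 6 Conclusion

The information missing from a masked predictor is measured by the number of slow eigenvalues that survive trimming. That many samples suffice to restore it, and that many are needed. The proofs do not assume that modes exist; they construct the modes whenever recovery fails.

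Some quantitative gaps remain. The two bounds in Corollary 5.1 differ by a square in the error and a logarithm in the excess risk. The dimension-free estimator is not known to be efficient, while the Gibbs sampler needs an accuracy that depends on $B(p)$. For a per-token loss at a single visibility, we prove only an upper bound, and only for marginals.

## Appendix A Lemmas and Auxiliary Results

Besides elementary information inequalities and linear programming duality, we use two standard facts.

- **Minimax theorem** (Sion, 1958). For a continuous convex–concave function on a product of two nonempty compact convex subsets of Euclidean spaces, minimum and maximum may be exchanged.
- **VC bound** (Devroye and Lugosi, 2001, Chapters 3–4). Let $\mathcal V$ be a $k$-dimensional space of functions, and let $p_n$ be the empirical measure of $n$ independent samples from $p$. Then $\mathbb E\sup_{v\in\mathcal V}|p_n(v>0)-p(v>0)|\le C\sqrt{k/n}$.

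### A.1 Excess Risk and Dirichlet Forms

**Lemma A.1.** *Let $r=fp$ be a probability distribution. Then $\mathcal E_p(\sqrt f)\le\mathfrak D(r\|p)$. If $f\ge1/2$, then also $\mathfrak D(r\|p)\le2\mathcal E_p(f)$.*

*Proof.* Since $r(x\mid y)/p(x\mid y)=f(x)/\mathbb E_p[f\mid y]$, we have $\mathfrak D(r\|p)=\mathbb E_p\operatorname{Ent}(f\mid Y)$, where $\operatorname{Ent}f=\mathbb E f\log(f/\mathbb Ef)$. Also $\mathcal E_p(u)=\mathbb E_p\operatorname{Var}(u\mid Y)$. Both claims follow by applying
$$
\operatorname{Var}\sqrt f\le\operatorname{Ent}f\le\operatorname{Var}(f)/\mathbb Ef
$$
in each context. To verify this, normalize $\mathbb Ef=1$. Jensen's inequality gives $\operatorname{Ent}f\ge-2\log\mathbb E\sqrt f\ge1-(\mathbb E\sqrt f)^2$. The upper bound follows from $\log f\le f-1$. ∎

**Lemma A.2.** *If $r\in\mathcal N(p)$, then $\Psi_n(r,\lambda/3)\le\frac32\Psi_n(p,\lambda)$.*

*Proof.* Given $s\le p$, put $s'=sr/p\le r$. Then $1-|s'|=\sum_x(p-s)r/p\le\frac32(1-|s|)$. Because $s/2\le s'\le3s/2$, every Rayleigh quotient under $s'$ is at least one third of its value under $s$. Hence $k_{\lambda/3}(s')\le k_\lambda(s)$. ∎

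### A.2 Averages of the Empirical Measure

Both upper bounds rest on the next lemma.

**Lemma A.3.** *Let $p_n$ be the empirical measure of $n$ independent samples from $p$. Let $U$ be any random variable, and set $m=\mathbb E[p_n\mid U]$. Then*
$$
\mathbb E\,D_{\rm TV}(m,p)\le C\,\Psi_n(p,\lambda)+4\sqrt{\mathbb E\,\mathfrak D(m\|p)/\lambda}.
$$

> **Proof intuition.** Small excess risk places the square root of $m/p$ near the span of the slow eigenfunctions. The difference between $m$ and $p$ is then witnessed by a class of sets of small VC dimension. On that class the empirical measure is accurate, and so is any average of it.

*Proof.* Fix a trimming $s$, and write $\eta=1-|s|$ and $k=k_\lambda(s)$. Let $\mathcal V\subseteq L^2(s)$ be spanned by the eigenfunctions with eigenvalue at most $\lambda$, extended by zero outside $\operatorname{supp}s$.

*Step 1: projection.* Put $u=\sqrt{m/p}$, and let $v$ be its orthogonal projection onto $\mathcal V$ in $L^2(s)$. By (1) and Lemma A.1,
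$$
\|u-v\|_s^2\le\mathcal E_s(u)/\lambda\le\mathcal E_p(u)/\lambda\le\mathfrak D(m\|p)/\lambda .
$$
Since $\|v\|_s\le\|u\|_s\le1$, Cauchy–Schwarz gives $\|u^2s-v^2s\|_1\le2\|u-v\|_s$. Moreover $m-u^2s=u^2(p-s)$ has expected mass $\eta$, because $\mathbb Em=p$. Thus $e=\|m-v^2s\|_1$ satisfies
$$
\mathbb Ee\le\eta+2\sqrt{\mathbb E\,\mathfrak D(m\|p)/\lambda}.
$$

*Step 2: a comparison set.* Let $A=\{v^2>1\}$. Using $s\le p$,
$$
D_{\rm TV}(m,p)=\sum_x(m-p)_+\le e+(v^2s)(A)-s(A)\le2e+\eta+m(A)-p(A).
$$
If $k=1$, then $A$ is empty or equals $\operatorname{supp}s$, so $m(A)-p(A)\le\eta$.

If $k\ge2$, note that $\mathcal V$ contains the indicator of $\operatorname{supp}s$. So $A$ is a disjoint union of two sets of the form $\{w>0\}$ with $w\in\mathcal V$. Jensen's inequality and the VC bound give
$$
\mathbb E[m(A)-p(A)]\le2\,\mathbb E\sup_{w\in\mathcal V}|p_n(w>0)-p(w>0)|\le C\sqrt{(k-1)/n}.
$$
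Taking the infimum over $s$ finishes the proof. ∎

### A.3 Trimming Duality

For $a>0$, let $\mathcal F_a=\{f\ge0:\ p(\operatorname{supp}f)\le a\}$.

**Lemma A.4 (Trim or find modes).** *For all $\gamma>0$ and $\eta\in(0,1)$, at least one of the following holds.*

*(a) Some trimming $s$ with $|s|\ge1-\eta$ satisfies $\mathcal E_s(f)\ge\gamma\|f\|_s^2$ for all $f\in\mathcal F_a$.*

*(b) There are finitely many $\varphi_j\in\mathcal F_a$ with $\sum_j\varphi_j^2\le1$ such that $M=\sum_j\|\varphi_j\|_p^2\ge\eta/2$ and $\sum_j\mathcal E_p(\varphi_j)\le8\gamma M$.*

> **Proof intuition.** Condition (a) is convex in $s$. If it cannot be met, a single vector of slow functions defeats every trimming. Projecting this vector onto the unit ball turns it into a family of modes.

*Proof.* Suppose (a) fails. Let $\mathcal H=\{h\in[0,1]^{\mathcal X}:\mathbb E_ph\ge1-\eta\}$.

*Step 1: a common witness.* For each $h\in\mathcal H$, apply the failure of (a) to $s=hp$. By (1), there are $f\in\mathcal F_a$ and a function $G$ of the context such that
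$$
\mathbb E_p\Big[h(X)\Big(f(X)^2-\gamma^{-1}\big(f(X)-G(Y)\big)^2\Big)\Big]>0 .
$$
This condition is open in $h$, so finitely many pairs $(f_j,G_j)$ cover $\mathcal H$. By the minimax theorem, some convex combination of the corresponding left-hand sides is positive on all of $\mathcal H$.

Absorb the square roots of the weights into the pairs, and write $F=(f_j)_j$ and $G=(G_j)_j$. Define
$$
e(x)=\sum_yW(y\mid x)\,|F(x)-G(y)|^2,\qquad\Delta(x)=|F(x)|^2-e(x)/\gamma .
$$
Linear programming duality gives
$$
0<\min_{h\in\mathcal H}\mathbb E_p[h\Delta]=\max_{\kappa\ge0}\big\{\mathbb E_p\min(\kappa,\Delta)-\kappa\eta\big\}.
$$
The maximizer is positive, since $\kappa=0$ gives a nonpositive value. After dividing $F$ and $G$ by $\sqrt\kappa$, we have
$$
\mathbb E_p\min(1,\Delta)>\eta. \tag{2}
$$

*Step 2: projection onto the unit ball.* Let $\Pi(u)=u/\max(1,|u|)$. With $\alpha=\max(1,|u|)$ and $\beta=\max(1,|v|)$,
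$$
|\Pi(u)-\Pi(v)|=\Big|\frac{u-v}{\alpha}+\frac{v}{\beta}\cdot\frac{\beta-\alpha}{\alpha}\Big|\le\frac{2|u-v|}{\alpha}.
$$
Set $\varphi=\Pi(F)$. Its coordinates still lie in $\mathcal F_a$. Define
$$
\tilde e(x)=\sum_yW(y\mid x)\,|\varphi(x)-\Pi(G(y))|^2,\qquad
b(x)=\frac{e(x)}{\gamma\max(1,|F(x)|)^2}.
$$
The previous inequality gives $b\ge\tilde e/(4\gamma)$.

If $|F|\le1$, then $\Delta=|\varphi|^2-b$. If $|F|>1$, then $|\varphi|=1$ and $\Delta=|F|^2(1-b)$. In this second case $\min(1,\Delta)\le2-b$, as one checks separately for $b\le1$ and $b>1$. So in all cases
$$
\min(1,\Delta)\le2|\varphi|^2-\tilde e/(4\gamma).
$$
By (1) and (2),
$$
\eta<2M-\frac1{4\gamma}\sum_j\mathcal E_p(\varphi_j).
$$
This implies both inequalities in (b). ∎

### A.4 Localizing Slow Eigenfunctions

**Lemma A.5.** *Let $s\le p$ and $k_\lambda(s)\ge k\ge2$. Put $a=\min\{1/2,68/k\}$ and $t=4+2\sqrt{\log k}$. There is $f\in\mathcal F_a$ with $\|f\|_s>0$ and $\mathcal E_s(f)\le\frac32t^2\lambda\|f\|_s^2$.*

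*Proof.* All eigenfunctions are extended by zero outside $\operatorname{supp}s$.

*Step 1: the case $k\le136$.* Here $a=1/2$. Let $v$ be an eigenfunction orthogonal to constants with eigenvalue at most $\lambda$. Its positive and negative parts are both nonzero. The bilinear form satisfies $\mathcal E_s(v_+,v_-)\le0$, so
$$
\mathcal E_s(v_+)\le\mathcal E_s(v_+,v)\le\lambda\|v_+\|_s^2 .
$$
The same holds for $v_-$, and one of the two supports has $p$-measure at most $1/2$.

*Step 2: Gaussian bumps.* Now let $k>136$. Let $F:\mathcal X\to\mathbb R^k$ collect $k$ orthonormal eigenfunctions with eigenvalues at most $\lambda$, so $\mathcal E_s(F)\le\lambda k$. Write $\hat F=F/|F|$ where $F\ne0$. For $z\in\mathbb R^k$ and a unit vector $w$, set
$$
\chi_z(w)=e^{t\langle z,w\rangle/2-t^2/4},\qquad
\zeta_z(w)=\big(\chi_z(w)-e^{t(t-3)/2-t^2/4}\big)_+ .
$$
Define $f_z=|F|\,\zeta_z(\hat F)$, with $f_z=0$ where $F=0$. Its support is $\{x:\langle z,\hat F(x)\rangle>t-3\}$.

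Let $\xi\sim N(0,I_k)$. Then $\mathbb E\,\chi_\xi(w)\chi_\xi(w')=e^{-t^2|w-w'|^2/8}$. Since truncation is $1$-Lipschitz,
$$
\mathbb E\big(\zeta_\xi(w)-\zeta_\xi(w')\big)^2\le\tfrac{t^2}{4}|w-w'|^2 .
$$
Also $\sigma^2=\mathbb E\zeta_\xi(w)^2\le1$ does not depend on $w$. Writing $F=F(x)$ and $F'=F(x')$,
$$
\mathbb E\big(f_\xi(x)-f_\xi(x')\big)^2
\le\sigma^2(|F|-|F'|)^2+\tfrac{t^2}{4}|F||F'|\,|\hat F-\hat F'|^2
\le\tfrac{t^2}{4}|F-F'|^2 .
$$
Therefore
$$
\mathbb E\,\mathcal E_s(f_\xi)\le t^2\lambda k/4. \tag{3}
$$

*Step 3: bumps with small support carry enough mass.* Let $\nu(x)=s(x)|F(x)|^2/k$, which is a probability distribution. For every unit vector $w$, orthonormality gives
$$
\nu\big(\langle\hat F,w\rangle>\tfrac14\big)\le\frac{16}k\sum_xs(x)\langle F(x),w\rangle^2=\frac{16}k .
$$
Draw $X\sim\nu$ independently of $\xi$, and set $Z=t\hat F(X)+\xi$. Given $X$, the density of $Z$ relative to the standard Gaussian is $\chi_z(\hat F(X))^2$. For fixed $x'$,
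$$
\Pr(x'\in\operatorname{supp}f_Z)\le\frac{16}k+\Pr\Big(N(0,1)>\frac{3t}4-3\Big)\le\frac{17}k .
$$
By Markov's inequality, $f_Z\in\mathcal F_a$ with probability at least $3/4$. With probability at least $0.97$, we also have $\langle Z,\hat F(X)\rangle\ge t-2$, which implies $\zeta_Z(\hat F(X))\ge\chi_Z(\hat F(X))/2$. Changing measure,
$$
\mathbb E\big[\|f_\xi\|_s^2\,\mathbf 1\{f_\xi\in\mathcal F_a\}\big]
=k\,\mathbb E\Big[\frac{\zeta_Z(\hat F(X))^2}{\chi_Z(\hat F(X))^2}\,\mathbf 1\{f_Z\in\mathcal F_a\}\Big]
\ge\frac{0.72\,k}{4}>\frac k6 .
$$
Comparing with (3) gives a value of $z$ for which $f_z$ has the required properties. ∎

### A.5 Information Removed by a Mask

The following is a form of the Han–Shearer inequality.

**Lemma A.6.** *For any finite random variable $Z$ jointly distributed with $X\sim p$,*
$$
I(Z;X\mid Y)\ge\theta\big(I(Z;X)-B(p)\big).
$$

*Proof.* The left side equals $I(Z;X)-I(Z;Y)$, so revealing more coordinates cannot increase it. After random extra reveals, we may assume that each coordinate is masked with probability exactly $\theta$. The chain rule gives
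$$
H(X_K\mid X_{K^c})\ge\sum_{i\in K}H(X_i\mid X_{-i}),\qquad
H(X_K\mid X_{K^c},Z)\le\sum_{i\in K}H(X_i\mid X_{<i},Z).
$$
Subtract the second inequality from the first and average over $K$. ∎

## Appendix B Proofs of Statements

### B.1 Proof of Theorem 4.1

Take $a$ and $t$ from Lemma A.5, and set $\gamma=2t^2\lambda$. Every trimming of mass at least $1-\eta$ has $k_\lambda(s)\ge k$. Lemma A.5 therefore rules out alternative (a) of Lemma A.4. Alternative (b) is the claim, since $t^2\le C\log k$. ∎

### B.2 Proof of Theorem 5.1

> **Proof intuition.** Put a prior on the truth and draw a second candidate from the posterior. Consider the distribution of one sample given both candidates. It has small excess risk relative to each of them, and it is an average of the empirical measure. Lemma A.3 makes it close to both, so the two candidates are close to each other.

*Step 1: two exchangeable candidates.* Let $r_1,\dots,r_J$ satisfy $\mathfrak D(r_j\|g)\le\varepsilon$, and fix a prior on $[J]$. Draw $Z$ from the prior, and draw $X_1,\dots,X_n$ independently from $r_Z$. Given the samples, draw $Z'$ independently from the posterior of $Z$. Finally, let $Y_1$ be a context of $X_1$.

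The joint distribution is invariant under exchanging $Z$ and $Z'$. The distribution of $(Z,Z',X_{1:n})$ is also invariant under permuting the samples. Let $m$ be the conditional distribution of $X_1$ given $(Z,Z')$. Then $m=\mathbb E[p_n\mid Z,Z']$, and $m$ is symmetric in $Z$ and $Z'$.

*Step 2: the excess risk of $m$.* We have
$$
\begin{aligned}
\mathbb E\,\mathfrak D(m\|r_Z)
&=I(X_1;Z'\mid Y_1,Z)\\
&\le I(X_1;Z'\mid Y_1,Z,X_{2:n})\\
&=H(Z'\mid Y_1,Z,X_{2:n})-H(Z'\mid X_{1:n})\\
&\le I(X_1;Z'\mid Y_1,X_{2:n})\\
&=I(X_1;Z\mid Y_1,X_{2:n})\\
&=H(X_1\mid Y_1,X_{2:n})-H(X_1\mid Y_1,Z)\\
&\le\mathbb E[-\log g(X_1\mid Y_1)]-H(X_1\mid Y_1,Z)\\
&=\mathbb E\,\mathfrak D(r_Z\|g)\le\varepsilon .
\end{aligned}
$$
The second and sixth lines use that $X_{2:n}$ is independent of $(X_1,Y_1)$ given $Z$. The third uses that $Z'$ is independent of $(Z,Y_1)$ given the samples. The fourth drops the conditioning on $Z$, and the fifth uses exchangeability. The seventh bounds entropy by cross-entropy, and does not require $g$ to be compatible.

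*Step 3: the Bayes risk.* Condition on $Z$ and apply Lemma A.3 with $U=Z'$. By Jensen's inequality,
$$
\mathbb E\,D_{\rm TV}(m,r_Z)\le C\,\mathbb E\Psi_n(r_Z,\lambda)+4\sqrt{\varepsilon/\lambda}.
$$
By symmetry, the same bound holds for $\mathbb E\,D_{\rm TV}(m,r_{Z'})$. Put $b(r)=2C\Psi_n(r,\lambda)+8\sqrt{\varepsilon/\lambda}$. By convexity and the triangle inequality, the posterior mean $\hat p=\mathbb E[r_{Z'}\mid X_{1:n}]$ satisfies
$$
\mathbb E\,D_{\rm TV}(\hat p,r_Z)\le\mathbb E\,D_{\rm TV}(r_{Z'},r_Z)\le\mathbb E\,b(r_Z).
$$

*Step 4: removing the prior.* For fixed $g$, estimators are maps from $\mathcal X^n$ to the probability simplex, so they form a compact convex set. The risk under each $r$ is continuous and convex in the estimator. Step 3 holds for every prior. The minimax theorem therefore gives one estimator with risk at most $b(r_j)$ for all $j\in[J]$.

Consequently, the closed sets $\{\hat p:\ \text{risk under }r\text{ is at most }b(r)\}$, indexed by all $r$ with $\mathfrak D(r\|g)\le\varepsilon$, have the finite intersection property. By compactness, they have a common element. ∎

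### B.3 Proof of Theorem 5.2

> **Proof intuition.** Slice the modes into bounded bumps, and increase the weight of a random collection of them. The excess risk stays small because the bumps vary slowly. Each bump has too little mass for $n$ samples to reveal whether it was chosen.

Take $\varphi_j$ and $M$ from Theorem 4.1. Put $a=\min\{1/2,68/k\}$ and $\Phi=\sum_j\varphi_j^2\le1$.

*Step 1: slicing.* For each $j$ and each integer $l\ge1$, define a bump and its weight by
$$
b=b_{j,l}=\min\{1,(2^l\varphi_j-1)_+\},\qquad w_b=4^{-l}.
$$
Bumps with different indices are regarded as distinct. For every $x$,
$$
\sum_{b:\,b(x)>0}w_b\le\frac43\Phi(x)\le\frac43,
\qquad
\sum_{b:\,b(x)=1}w_b\ge\frac{\Phi(x)}{16}. \tag{4}
$$
The first bound sums a geometric series for each $j$. For the second, use the index $l$ with $\varphi_j(x)/4<2^{-l}\le\varphi_j(x)/2$.

For fixed $j$, the differences $2^{-l}\big(b_{j,l}(x)-b_{j,l}(x')\big)$ have a common sign and sum to $\varphi_j(x)-\varphi_j(x')$. Hence
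$$
\sum_bw_b\,\mathcal E_p(b)\le\sum_j\mathcal E_p(\varphi_j)\le CM\lambda\log k. \tag{5}
$$

*Step 2: a random reweighting.* Form a set $S$ by including each bump $b$ independently with probability $w_b$. It is almost surely finite. Put $f_S=\max_{b\in S}b$, with $f_\varnothing=0$, and define
$$
r_S=\big(1+\tau(f_S-\mathbb E_pf_S)\big)\,p\in\mathcal N(p).
$$
Since $\mathcal E_p(f_S)\le\sum_{b\in S}\mathcal E_p(b)$, Lemma A.1 and (5) give $\mathbb E\,\mathfrak D(r_S\|p)\le CM\tau^2\lambda\log k$.

Call $S$ *good* if $\mathfrak D(r_S\|p)\le C'\tau^2\lambda\log k$. For a large enough universal $C'$, Markov's inequality gives
$$
\Pr(S\text{ is not good})\le M/2048. \tag{6}
$$

*Step 3: one bump cannot be detected.* Fix an estimator $\hat r$. Clip each $\hat r(x)$ to the interval $[(1-\tau)p(x),(1+\tau)p(x)]$. This cannot increase its $\ell_1$ distance from any $r_S$, and it ensures $\|\hat r-r_S\|_1\le2\tau$. Nothing below requires the clipped estimator to sum to one.

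Let $R_x(S)$ be the expectation of $|\hat r(x)-r_S(x)|$ when the samples come from $r_S$. Fix $x$, and let $S_0$ be a set of bumps that all vanish at $x$. Let $S_1=S_0\cup\{b\}$, where $b(x)=1$.

The function $d=f_{S_1}-f_{S_0}$ takes values in $[0,1]$, equals $1$ at $x$, and has support of $p$-measure at most $a$. Therefore
$$
r_{S_1}(x)-r_{S_0}(x)\ge\tau p(x)/2,
\qquad
\chi^2(r_{S_1}\|r_{S_0})\le2\tau^2a .
$$
By Pinsker's inequality, the two $n$-sample distributions are within total variation $\tau\sqrt{na}\le1/2$. They therefore share at least half of their mass, and the triangle inequality on the shared part gives
$$
R_x(S_0)+R_x(S_0\cup\{b\})\ge\tau p(x)/4. \tag{7}
$$

*Step 4: averaging.* Let $\mathcal B_x=\{b:b(x)>0\}$. For the random set $S$, put $S_0=S\setminus\mathcal B_x$, which is independent of $S\cap\mathcal B_x$. Since $1-w\ge e^{-4w/3}$ for $0\le w\le1/4$, (4) gives
$$
\Pr(S\cap\mathcal B_x=\varnothing)\ge e^{-16/9}>\tfrac16,
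\qquad
\Pr(S\cap\mathcal B_x=\{b\})\ge w_b/6\quad(b\in\mathcal B_x).
$$
Using (4) and (7),
$$
\begin{aligned}
\mathbb ER_x(S)
&\ge\frac16\,\mathbb ER_x(S_0)+\frac16\sum_{b:\,b(x)=1}w_b\,\mathbb ER_x(S_0\cup\{b\})\\
&\ge\frac18\sum_{b:\,b(x)=1}w_b\,\mathbb E\big[R_x(S_0)+R_x(S_0\cup\{b\})\big]
\ \ge\ \frac{\tau\,p(x)\,\Phi(x)}{512}.
\end{aligned}
$$
Summing over $x$ gives $\mathbb E\|\hat r-r_S\|_1\ge\tau M/512$. By (6), sets that are not good contribute at most $\tau M/1024$. Hence, for some good $S$, the original estimator has expected total-variation error at least $\tau M/2048\ge\tau\eta/4096$. ∎

### B.4 Proof of Corollary 5.1

For the upper bound, apply Theorem 5.1 with the conditionals of $p$ as predictor and with threshold $\lambda/3$. Then use Lemma A.2.

For the lower bound, assume $\psi>0$. By the definition of $\Psi_n$, every trimming with $1-|s|\le\psi/2$ satisfies
$$
k_\lambda(s)\ge k:=1+\lceil n\psi^2/4\rceil .
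$$
Here $2\le k\le n+1$. Apply Theorem 5.2 with $\eta=\psi/2$ and $\tau=\psi/33$. ∎

### B.5 Proof of Theorem 5.3

*Step 1: information along the true dynamics.* Let $X^{(0)},Y^{(0)},X^{(1)},\dots$ be the stationary chain with kernel $P_p$, and put $I_t=I(X^{(0)};X^{(t)})$. By data processing,
$$
d_t:=I(X^{(0)};X^{(t)}\mid Y^{(t)})=I_t-I(X^{(0)};Y^{(t)})\le I_t-I_{t+1}.
$$
Lemma A.6 then gives $I_{t+1}-B(p)\le(1-\theta)(I_t-B(p))$. Consequently,
$$
\frac1T\sum_{t=T}^{2T-1}d_t\le\frac{I_T}{T}\le\frac{B(p)+e^{-\theta T}N\log|\mathcal A|}{T}. \tag{8}
$$

*Step 2: starting at the samples.* Run an independent true chain from each sample. At time $t$, the $n$ states are again independent samples from $p$. The conditional expectation of their empirical measure, given the initial samples, is $p_nP_p^t$. By convexity,
$$
\mathbb E\,\mathfrak D(p_nP_p^t\|p)\le\mathbb E\,\mathfrak D\big(P_p^t(X^{(0)},\cdot)\,\|\,p\big)=d_t .
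$$
Lemma A.3 gives $\mathbb E\,D_{\rm TV}(p_nP_p^t,p)\le C\Psi_n(p,\lambda)+4\sqrt{d_t/\lambda}$. Averaging over $t$ and using (8) yields the first two terms of the bound.

*Step 3: substituting the predictor.* Start the true and learned chains at the same point $X^{(0)}\sim p$. By the chain rule and stationarity, the expected KL divergence from the true path distribution to the learned one over $2T$ steps is at most $2T\varepsilon$. Pinsker's inequality and convexity bound the additional error by $\sqrt{T\varepsilon}$. ∎

### B.6 Proofs of Corollaries 5.2 and 5.3

*Corollary 5.2.* For (a)⇒(b), fix $\eta$ and take $\delta<c\eta^2$, with $c$ and $C$ from Corollary 5.1. Set $n=Q(N)$ and $\lambda=1/(Cn\log(n+1))$. Since $\Psi_n\le1$, that corollary gives $c\,\Psi_n(p_N,\lambda)^2\le\delta$. Thus $\Psi_n(p_N,\lambda)<\eta$, and so $k_{\lambda,\eta}(p_N)\le n+1$.

For (b)⇒(c), use Lemma A.2 and Theorem 5.3. Choose first $\eta$, then $n$ and $T$, and finally $\varepsilon$.

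For (c)⇒(a), use $\hat q_T$ as the estimator. ∎

*Corollary 5.3.* For (i), complete the masked coordinates one at a time in a uniformly random order. This defines a block predictor $\bar g$. The chain rule for each order, followed by convexity of KL divergence, gives $\mathfrak D(p\|\bar g)\le\sum_{j\ge m}\ell_j$. This transfers the upper bounds. Equality holds when the token predictions come from a joint distribution, as they do in Definition 3.2. This transfers the lower bounds.

For (ii), the proof of Theorem 5.1 applies to any channel $W$ between finite sets. Take $(U,X_U)$ as the state, and let the channel delete a uniform element of $U$. Complete a context $(V,x_V)$ by choosing $i\notin V$ uniformly and drawing from $g_i(\cdot\mid x_V)$. This predictor has excess risk exactly $\ell_m$, and each sample of $X$ yields a sample of the state. ∎
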